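# Convergence Speed of Planar Consensus with Directional Beams: A Power-Law Penalty for Short Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** With isotropic antennas, the number of slots that the average consensus algorithm needs in a planar interference-limited network scales independently of the communication range. We show that this independence fails when transmitters use narrow beams. We consider $n$ nodes placed uniformly in the unit square, with equal powers, path-loss exponent $\alpha\ge5/2$, ideal beams of half-width $\theta$, omnidirectional receivers, and fixed symmetric lazy weights. We optimize the topology, weights and TDMA schedule, subject to every node's longest link having length of order $s$. Up to arbitrarily small powers of $\theta$ and a factor $\log(2/s)$, the optimal time lies between two expressions of the form
$$n\log n\cdot\theta^{3/2}\min\{s^{-1},\theta^{-1/(2(\alpha-2+\kappa))}\}^{\kappa}.$$
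The lower bound has $\kappa=1/4$ if the beam has a back lobe of fixed positive gain, and an absolute constant $\kappa>0$ otherwise. A construction for narrow beams and sufficiently dense networks has $\kappa=\frac14+\frac1{4(\alpha-1)}$. Thus links that span the network improve on the isotropic time by a factor $\theta^{-3/2+o(1)}$, and short links lose a power of this gain.

## I. Introduction

### A. Motivation

In the average consensus algorithm, each node repeatedly replaces its value by a weighted average of its own and its neighbors' values. Longer links reduce the number of iterations, but they also cause more interference, so each iteration takes more slots. Vanka, Haenggi and Gupta [1] compared these effects by combining the mixing time of disk graphs [2] with the length of the shortest TDMA schedule. In the plane the effects cancel. Convergence takes $\Theta(n\log n)$ slots at every range above the connectivity threshold, and their sparse long-range overlay does no better.

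In that overlay a node addresses a few small, distant clusters, yet silences a whole disk around itself. We ask how much is gained when its energy is confined to a beam, and whether the range still drops out.

The area argument of Yi, Pei and Kalyanaraman [3] predicts that directional transmission improves spatial re-use by a factor of order $1/\theta$. A factor that is the same at every range would preserve the cancellation. Longer ranges can raise the throughput of directional networks [4], and beams have been proposed as small-world shortcuts [5], but those works do not treat consensus.

The closest mathematical work concerns the *minimal distance problem*: how many points of the unit square can each be given a strip of width $\theta$ that avoids the other points? The answer is $\theta^{-3/2+o(1)}$. Cohen, Pohoata and Zakharov [6] proved the upper bound. Pohoata [7] matched it with a trace construction in number fields, building on the parabola construction of [8].

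These results account for our exponent $3/2$, but do not describe short links. A short link's beam continues past its receiver, widening and weakening as it crosses the network. Each receiver therefore faces a separate constraint at every distance.

### B. Main Contributions

Under the assumptions of Section III, and up to the factors stated in the abstract, we prove the following (Theorems 10 and 13).

- At range $s=\Theta(1)$, the best time is $\theta^{3/2}n\log n$.
- A shorter range costs a power of $1/s$, until the cost saturates at a power of $1/\theta$. Sparse long-range connectivity thus does help in the plane.
- With a back lobe, the power of $1/s$ lies between $\frac14$ and $\frac14+\frac1{4(\alpha-1)}$.

The lower bound adapts the method of rescaling an extremal box from [6]. The construction nests one trace configuration inside another. It uses the trace argument of [7], and nested point-line configurations appear earlier in [9].

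We do not determine the exact range exponent for finite $\alpha$. Like [1], we study a fixed symmetric iteration. Hierarchical averaging [10] and lifted chains [11] are outside this class and are not subject to our bound.

Section II collects the results we use, and Section III gives the model. Section IV proves the lower bound, Section V gives the construction, and Section VI concludes.

## II. Definitions and Notation

*1) Asymptotic notation.* Positive constants $c,C$ may change between lines and may depend on the fixed parameters $\alpha,\beta,\sigma,\nu,\eta$. We write a.a.s. for "with probability tending to one as $n\to\infty$".

*2) Point-line pairs.* A triple $(x_i,y_i,t_i)$ represents a point and the line through it with slope $t_i\in[-1,1]$. The offset
$$u_{ij}=y_i-y_j-t_j(x_i-x_j)$$
is, in absolute value, within a factor $\sqrt2$ of the distance from point $i$ to line $j$. A *box* is a set of the form
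$$Q(v,\phi)=\{x\in[x_0,x_0+v],\ \ t\in[t_0,t_0+\phi],\ \ y-t_0x\in[y_0,y_0+v\phi]\}.$$

**Fact 1** ([6, Thm. 1.1]). For every $\eta>0$, if $k$ triples in $[0,1]^3$ have $|u_{ij}|\ge\delta$ for all $i\ne j$, where $\delta\le1$, then $k\le C_\eta\delta^{-3/2-\eta}$.

**Fact 2** ([6, Thm. 1.7]). There is a function $\chi$, with $\mathbf 1_{[-0.4,0.4]}\le\chi\le\mathbf 1_{[-0.6,0.6]}$, for which the following holds. Let $P$ be points in the unit square and $L$ lines meeting it with slopes in $[0,1]$, counted with multiplicity. Put
$$\mathcal B(w)=\frac1{w|P||L|}\sum_{p\in P,\ l\in L}\chi(\operatorname{dist}(p,l)/w).$$
Let $M_P(w)$ be the largest number of points in a square of side $w$. Let $M_L(w)$ be the largest number of lines whose slopes and intercepts lie in intervals of length $w$. Then, with an absolute constant,
$$|\mathcal B(w)-\mathcal B(w/2)|\le C\left(\frac{M_P(w)M_L(w)}{|P||L|\,w^3}\right)^{1/2}.$$

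**Fact 3** ([6, Thm. 1.9]). Let $a,b\in[1,2]$, $a+b>3$ and $\varepsilon>0$. There is $\zeta>0$ such that the following holds for all small $\rho$. Suppose $X\subset[0,1]^3$ is $\rho$-separated and
$$|X\cap Q(v,\phi)|\le\rho^{-\zeta}v^a\phi^b|X|\qquad\text{whenever }v,\phi\le1,\ v\phi\ge\rho.$$
Then at least $\rho^{1+\varepsilon}|X|^2$ ordered pairs satisfy $|u_{ij}|\le\rho$.

Our boxes and the centered boxes of [6] cover each other with boundedly many pieces, so this restatement changes only $\zeta$.

*3) Random matrices and number fields.*

**Fact 4** ([12]). If $Y_i$ are independent random $N\times N$ matrices with $0\preceq Y_i\preceq BI$ and $\sum\mathbb EY_i\succeq\mu I$, then $\sum Y_i\succeq\mu I/2$ except with probability $Ne^{-\mu/(8B)}$.

**Fact 5** (standard; see [7]). Totally real number fields of arbitrarily large degree $D$ exist. Fix one, viewed inside $\mathbb R$. For $H\ge1$, let $[H]$ be the set of its algebraic integers whose conjugates all have absolute value at most $H^{1/D}$. Then:

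- $[H]$ has $\Theta(H)$ elements, with constants depending on the field.
- $[H]\pm[H]\subset[2^DH]$ and $[H]\cdot[H']\subset[HH']$.
- Every nonzero $z\in[H]$ satisfies $1/H\le|z|\le H^{1/D}$.
- The trace $\operatorname{Tr}z$, the sum of the conjugates, is an integer, and $\operatorname{Tr}z^2>0$ for $z\neq0$.

## III. Problem Formulation

### A. Network Model and Consensus Iteration

The $n$ nodes are independent and uniform in $[0,1]^2$. We use the square instead of the torus of [1] so that beams have well-defined directions and leave the network.

A topology $G$ is an undirected graph on the nodes. It has *common range* $s\le1$ if all edges have length at most $s$ and every node has an edge of length at least $s/20$. In both graph families of [1], the nodes' longest edges are likewise of a common order.

The iteration is $\mathbf z(k+1)=\mathbf W\mathbf z(k)$, where $\mathbf W$ is symmetric, stochastic, supported on $G$ off the diagonal, and has $w_{ii}\ge1/2$. Let $\mu_2$ be its second eigenvalue. We require total variation error $n^{-\nu}$ for a fixed $\nu>0$. All eigenvalues are nonnegative, and the trace shows that $\mu_2\ge1/3$ for $n\ge4$. The standard mixing bounds [13, Ch. 12] therefore give
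$$T_{\rm mix}=\Theta\big(\log n/(1-\mu_2)\big).\tag{1}$$

### B. Communication Model

We keep the interference-limited TDMA model of [1] and change the transmit antenna.

- Nodes are half-duplex and use equal powers. Power decays as distance$^{-\alpha}$, with $\alpha\ge5/2$. There is no noise or fading.
- In each slot, a sender chooses a set of intended receivers. Its gain is $1$ within angle $\theta\le1$ of the direction of any of them (the main lobe).
- Outside the main lobe, its gain is a fixed $\sigma\in[0,1]$ within angle $\theta$ of the opposite directions (the back lobe), and $0$ elsewhere. The usual one-sided sector has $\sigma=0$.
- Reception is omnidirectional. An intended receiver decodes if its signal-to-interference ratio (SIR) is at least a fixed $\beta>0$.

Side lobes only add interference, so the lower bound also holds in their presence. The construction uses their absence.

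### C. Quantifying the Effective Speed of Convergence

**Definition 6** (Slot mixing time [1]). Let $T^*$ be the length of the shortest schedule that serves every edge of $G$ in both directions. Then $T_{\rm slots}=T_{\rm mix}T^*$.

For $\kappa>0$, we express the range penalty by
$$\Phi_\kappa(s,\theta)=\min\{s^{-1},\theta^{-\psi}\}^\kappa,\qquad \psi=\psi(\kappa)=\frac1{2(\alpha-2+\kappa)}\le1.$$

## IV. Limits on Convergence in Networks with a Given Range

### A. Bounding the Spectral Gap

**Proposition 7.** A.a.s., for every $G$ and $\mathbf W$, we have $1-\mu_2\le\frac{10}n\sum_jr_j^2$, where $r_j$ is the length of the longest edge at $j$.

*Proof.* Let $f_i$ be the first coordinate of node $i$. A.a.s. $\sum(f_i-\bar f)^2\ge n/20$. Also $\frac12\sum_{i,j}w_{ij}(f_i-f_j)^2\le\frac12\sum_jr_j^2$. The Rayleigh quotient gives the claim. ∎

### B. Interference Among Beams

Consider successful links in one slot that have distinct senders and lengths in $[\ell,2\ell)$. Rescale the lengths to $[2,4)$ and split the directions into eight octants. Within an octant, after a symmetry of the square, link $j$ has receiver $(x_j,y_j)$ and displacement $h_j(1,t_j)$, with $h_j\in[1,4]$ and $t_j\in[0,1]$.

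Write $\Delta=x_i-x_j$. If $|u_{ij}|\le\theta|h_j+\Delta|$, then receiver $i$ is within distance $3|h_j+\Delta|$ of sender $j$. It lies in the main lobe if $h_j+\Delta>0$, and in the back lobe otherwise. With $\delta=\theta/2$, the SIR condition gives a constant $B$ such that, for every $i$:

- **(H1)** At most $B$ indices $j\ne i$ satisfy $|\Delta|\le1/2$ and $|u_{ij}|\le\delta$.
- **(H2)** For every $v\ge8$, at most $Bv^\alpha$ indices $j$ satisfy $8\le|\Delta|\le v$ and $|u_{ij}|\le\delta|\Delta|$. If $\sigma=0$, only indices with $\Delta>0$ are counted.

Call a family of triples with slopes in $[0,1]$ and these properties a *$\delta$-family*. Let $N(R,\delta)$ be the largest number of its points that can lie in an axis-parallel square of side $R$.

The map $(x,y,t)\mapsto(x,(y-t_0x)/\phi,(t-t_0)/\phi)$ divides offsets by $\phi$ and turns a box into a square. Hence, for $\phi\ge\delta$,
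$$\text{a box }Q(v,\phi)\text{ contains at most }N(v,\delta/\phi)\text{ members of a }\delta\text{-family.}\tag{2}$$

By (H1), in a square of side at most $1/2$, a fraction $1/(2B+1)$ of the triples have all mutual offsets larger than $\delta$ in absolute value. Fact 1 and a covering argument then give
$$N(v,\delta)\le C_\eta(v/\delta)^{3/2+\eta}\quad(\delta\le v\le1),\qquad N(R,\delta)\le C_\eta R^2\delta^{-3/2-\eta}\quad(R\ge1).\tag{3}$$

To improve the second bound, we need incidences between well-separated triples.

**Proposition 8.** Let $0<\eta\le1/10$, $a\in[3/2,7/4]$ and $b=3+\eta-a$. Let $X$ be a multiset of $k$ triples in $[0,1]^3$ such that
$$|X\cap Q(v,\phi)|\le8kv^a\phi^b\qquad(v,\phi\le1,\ v\phi\ge\delta).$$
If $\delta$ is small in terms of $\eta$, then at least $\delta^{1+\eta/4}k^2$ ordered pairs satisfy $|x_i-x_j|\ge\delta^{\eta/16}$ and $|u_{ij}|\le\delta|x_i-x_j|$.

*Proof.* Put $\varepsilon=\eta/16$, $\rho=\delta^{1+2\varepsilon}$ and $v_0=\delta^\varepsilon$.

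A box with $\rho\le v\phi<\delta$ lies in one with $v\phi=\delta$. Enlarging it increases $v^a\phi^b$ by at most $\delta^{-4\varepsilon}\le(v\phi)^{-\eta/4}$. So the hypothesis holds for all $v\phi\ge\rho$ after lowering both exponents by $\eta/4$. Round them down to multiples $a',b'$ of $\eta/8$. There are finitely many possible pairs, and each has $a'\ge4/3$ and $a'+b'\ge3+\eta/4$.

*All incidences.* Divide $[0,1]^3$ into cubes of side $\rho$. Cubes with fewer than $k\rho^3/16$ triples contain at most half of $X$. Sorting the others by occupancy and coordinate parity, we find $m$ and a family of nonadjacent cubes that each contain between $m$ and $2m$ triples and together contain at least $ck/\log(1/\rho)$.

Choose one triple from each cube. The cubes meeting a box with $v\phi\ge\rho$ are covered by boundedly many boxes of the same shape. The chosen set therefore satisfies the hypothesis of Fact 3, with $C\log(1/\rho)$ in place of $\rho^{-\zeta}$. Applying that fact with loss $\varepsilon/10$ and restoring multiplicities, we obtain at least
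$$c\rho^{1+\varepsilon/10}k^2/\log^2(1/\rho)\tag{4}$$
pairs with $|u_{ij}|\le C\rho$.

*Nearby incidences.* Cover the plane with boundedly overlapping squares of side $Cv_0$, so that each such pair with $|x_i-x_j|<v_0$ lies in one square. A square contains $k'\le Ckv_0^{a'}$ triples. After rescaling it to unit size, for $w\ge\rho/v_0$ we have
$$M_P(w)\le Ck(v_0w)^{a'},\qquad M_L(w)\le Ckv_0^{a'}w^{b'}.$$
Sum Fact 2 over dyadic scales from $1$ down to $C\rho/v_0$. The series converges because $a'+b'>3$. The square thus contains at most $C(\rho/v_0)k'kv_0^{a'}$ of these pairs. All squares together contain at most $C\rho k^2\delta^{\varepsilon/3}$, which is negligible compared with (4).

At least $\delta^{1+\eta/4}k^2$ pairs remain. They satisfy $|u_{ij}|\le C\rho\le\delta v_0\le\delta|x_i-x_j|$. ∎

**Proposition 9.** There is an absolute $\kappa_0>0$ with the following property. Let $\kappa=1/4$ if $\sigma>0$, and $\kappa=\kappa_0$ if $\sigma=0$. For every $\eta>0$, $R\ge1$ and $\delta\le1$,
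$$N(R,\delta)\le C\,F(R,\delta),\qquad F(R,\delta):=R^2\delta^{-3/2-\eta}\min\{R,\delta^{-\psi}\}^{-\kappa}.$$

*Proof.* We may assume $\eta\le1/10$. Fix $\delta_1>0$, and let $\Gamma$ be the supremum of $N/F$ over $\delta_1\le\delta\le1$ and $1\le R\le\delta^{-\psi}$. It is finite by (3). Covering by smaller squares gives $N\le4\Gamma F$ for larger $R$ as well. We bound $\Gamma$ independently of $\delta_1$.

*An extremal family.* For a small absolute $\xi>0$, choose $R,\delta$ in this range and a $\delta$-family with $k\ge(1-\xi)\Gamma F(R,\delta)$ points in a square of side $R$. Using (3) with $\eta/2$ gives $k/F\le C\delta^{\eta/2}R^\kappa$. So $\Gamma$ is bounded unless $\delta$ is small and $R\ge\delta^{-\eta}$. We assume both, and also that $\Gamma$ exceeds twice the constant in (3).

Rescale the square to unit size and call the family $X$. Define $\tau$ by $R^{-\kappa}=\delta^\tau$, so that $\tau\le\kappa\psi\le\kappa$. By (2), a box with $v,\phi\le1$ and $v\phi\ge\delta$ contains at most $N(vR,\delta/\phi)$ triples.

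If $vR\ge1$, we bound this number by $4\Gamma F(vR,\delta/\phi)$ and use $(\delta/\phi)^{\kappa\psi}\le R^{-\kappa}\phi^{-\tau}$. If $vR<1$, we use the first bound in (3). Together these give
$$|X\cap Q(v,\phi)|\le8k\max\{v^{2-\kappa},\,v^{3/2}R^{\kappa-1/2}\}\,\phi^{3/2+\eta-\tau}.\tag{5}$$

We claim that at least $c\delta^{1+\eta/4}k^2$ pairs are counted by (H2), with $v=R$, in the original coordinates. Given the claim, $c\delta^{1+\eta/4}k\le BR^\alpha$, and hence
$$(1-\xi)\Gamma\le k/F\le C\delta^{1/2}R^{\alpha-2+\kappa}\le C.$$
It remains to prove the claim.

*With a back lobe.* Here $\kappa=1/4$. Since $R^{-1/4}=\delta^\tau\le v^\tau$ and $\tau\le1/4$, the maximum in (5) is at most $v^{3/2+\tau}$. Apply Proposition 8 with $a=3/2+\tau$. The resulting pairs have original horizontal separation at least $R\delta^{\eta/16}\ge8$, as required.

*Without a back lobe.* We need the point to lie ahead of the beam, which Fact 3 does not guarantee. Let $K$ be a large absolute multiple of $4$. Choose $\kappa_0\le1/8$ and $\xi$ so that
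$$K^{\kappa_0}/(1-\xi)\le1+1/(2K^2).$$
Divide the unit square into $K^2$ equal squares. By the definition of $\Gamma$, each contains at most $kK^{\kappa_0-2}/(1-\xi)$ points. Consequently each contains at least $k/(2K^2)$.

Let $L$ be the lines of triples whose points lie in $[0,1/4]^2$. Let $P$ be the points with $1/2\le x\le3/4$. Both have size at least $k/32$. Every line of $L$ meets at least $K/4$ small squares in that strip, so $\mathcal B(4/K)\ge1/32$.

By (5) and Fact 2, for $w\ge\delta/16$,
$$|\mathcal B(w)-\mathcal B(w/2)|\le C\max\{w^{1/2-\kappa_0-\tau},\,w^{-\tau}R^{\kappa_0-1/2}\}^{1/2}\le C(w^{1/8}+R^{-1/8}),$$
with absolute constants. The total change down to a scale $w\in[\delta/16,\delta/8]$ is at most $C(K^{-1/8}+R^{-1/8}\log(1/\delta))$. This is below $1/64$ for large $K$ and small $\delta$, since $R\ge\delta^{-\eta}$.

Thus at least $c\delta k^2$ pairs satisfy $x_i-x_j\ge1/4$ and $|u_{ij}|\le\delta/4$. As $R\ge32$, all are counted by the one-sided form of (H2). ∎

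### C. Rate of Convergence

**Theorem 10.** Let $\kappa$ be as in Proposition 9 and fix $\eta>0$. A.a.s., for all $s,\theta\in(0,1]$, every topology of common range $s$ and every $\mathbf W$ as in Section III satisfy
$$T_{\rm slots}\ge c\,n\log n\cdot\theta^{3/2+\eta}\,\Phi_\kappa(s,\theta).$$
If we assume only that all edges have length at most $s$, the bound holds without the factor $\log n$.

*Proof.* Assign each node to a slot in which it transmits along its longest edge. In one slot, at most $8N(2/\ell,\theta/2)$ assigned nodes have $r_j\in[\ell,2\ell)$. By Proposition 9, for $\ell\le s$ they contribute at most $C\theta^{-3/2-\eta}/\Phi_\kappa(s,\theta)$ to $\sum r_j^2$.

With a common range there are boundedly many dyadic classes. Proposition 7 gives
$$1-\mu_2\le\frac{CT^*}{n\,\theta^{3/2+\eta}\,\Phi_\kappa(s,\theta)},$$
and (1) completes the proof. In general there are $O(\log n)$ classes above length $1/n$. Shorter ranges contribute at most $1/n$ in total, which is absorbed in the bound. ∎

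## V. Convergence in Networks with Nested Beam Patterns

Throughout this section,
$$\kappa=\kappa_1:=\frac14+\frac1{4(\alpha-1)}.$$

### A. Interference-Limited Link Patterns

A *pattern* is a finite family of segments with displacements $(1,t_i)$, where $|t_i|\le1$. Take either all left endpoints or all right endpoints as the points $(x_i,y_i)$. For a constant $K$, say that $j\ne i$ *threatens* $i$ if
$$|u_{ij}|\le K\theta(1+|x_i-x_j|).$$
The *load* of $i$ is the sum of $(1+|x_i-x_j|)^{-\alpha}$ over its threats. The pattern is *$K$-quiet* if every load is at most $1/K$, for both choices of endpoints.

**Proposition 11.** Fix $K\ge1$ and $\eta>0$. For all sufficiently small $\theta$ and every $L\ge1$, there is a $K$-quiet pattern in a square of side $L'\ge L$ with $gL'^2$ segments, where
$$g\ge\theta^{-3/2+\eta}/\Phi_{\kappa_1}(1/L,\theta).$$

*Proof.* Fix a field from Fact 5 of large degree $D$. Constants in this proof may depend on the field. Define $\delta$ and $Z$ by
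$$Z=\delta^{-1/D},\qquad K\theta=\delta Z^{-6}.$$
We write $A\lessapprox A'$ if $A\le Z^{C(\alpha)}A'$ for small $\theta$, with $C(\alpha)$ independent of $D$.

*Parameters.* Set
$$R=\min\{L,\delta^{-\psi}\},\quad J=R^{1/2},\quad U=R^{1/(2\alpha-2)},\quad E=R/U,$$
$$S=\Big(\frac{JU}{\delta R}\Big)^{1/2},\quad X=\frac1{\delta S},\quad\lambda=\lceil(X/S)^{1/D}\rceil.$$
Then $JU=R^{2\kappa}\le R$. The assumption $\alpha\ge5/2$ gives $RJU\le1/\delta$. It follows that
$$1\le S\le X,\qquad E\le R\le X,\qquad E=JX/S,\qquad S/U=\delta^{-1/2}R^{-\kappa}.$$
By pigeonholing the elements of $[CR]$, and by Fact 5, there is $\ell\in[CR]$ with $c/R\le\ell\le CZ/R$. Put $\varrho=\delta RZ^{-4}$.

*One block.* For each $(q,e,y,a)\in[S]\times[E]\times[1/\delta]\times[R]$, put $x=\lambda q+e\in[CX]$. Take the segment of slope $q/Z$ with right endpoint
$$\frac1\ell\Big(x,\frac yZ\Big)+\varrho\Big(2q,\frac{q^2+a}Z\Big).$$
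The first term locates a cluster, and the second locates the endpoint within it. All segments lie in a square of side $L_0=RZ^2$.

The integers
$$\operatorname{Tr}a,\qquad\operatorname{Tr}(2\lambda y-x^2),\qquad\operatorname{Tr}(2\lambda(y-\ell q)-x^2)$$
have absolute value at most $CZ^2$. Keep the largest subfamily on which all three are constant, and call it a block. Its size is $\gtrapprox SER/\delta=R^2\delta^{-3/2}R^{-\kappa}$.

Up to a common translation, left endpoints are given by the same formula with $y$ replaced by $y-\ell q\in[C/\delta]$. The load estimates below therefore apply to both sets of endpoints.

*Load within a block.* Fix a primed segment. Its offset from the line of an unprimed segment is
$$u=\frac1Z\Big(\frac A\ell+\varrho\big((q'-q)^2+a'-a\big)\Big),\qquad A=y'-y-q(x'-x)\in[C/\delta].\tag{6}$$
If $A\ne0$, Fact 5 gives $|u|\ge c\delta RZ^{-2}$. This exceeds $K\theta(1+L_0)$, so every threat has $A=0$. In that case
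$$(2\lambda y'-x'^2)-(2\lambda y-x^2)=e^2-(x'-\lambda q)^2.$$
Taking traces shows that $x'-\lambda q\in[CE]$. Hence
$$q'-q\in[CJ],\qquad x'-x\in[CE].$$

If $x=x'$, then $y=y'$. The element $(q'-q)^2+a'-a\in[CR]$ is nonzero for distinct segments, since its trace is positive unless $q=q'$. Thus $|u|\ge c\delta Z^{-5}>2K\theta$. The horizontal distance is at most $1$, so there is no threat.

Otherwise, the possible positions $x/\ell$ are spaced at least $cU/Z$ apart. The horizontal shifts within clusters are negligible in comparison. At horizontal distance at most $v$, there are therefore at most $CZv/U$ choices of $x\ne x'$, and none if $v<cU/Z$.

There are at most $CJ$ choices of $q$, and $A=0$ then determines $y$. By (6), different values of $a$ give offsets at least $K\theta$ apart, so at most $C(1+v)$ of them are threats. Summing over dyadic $v\ge cU/Z$ bounds the load by
$$C\sum_v\frac{JZv}{U}(1+v)^{1-\alpha}\lessapprox JU^{1-\alpha}=1.$$

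*Several blocks.* If $R=L$, use one block and take $L'=L_0$. Otherwise $R=\delta^{-\psi}$. Place copies on a square grid with spacing $10L_0$ and $\lceil L/L_0\rceil$ blocks per side. Threats between blocks have horizontal distance at least $L_0$.

Fix $q$ and a dyadic distance $v\ge L_0$. The threatening endpoints lie in a parallelogram of length $O(v)$ and height $O(\delta v)$. It meets $\lessapprox(v/R)(1+\delta v/R)$ blocks.

Within one block, a threatening line has $\lessapprox\min\{v/R,1/\delta\}$ possible values of $y-qx\in[C/\delta]$. Each value arises from at most $CER$ segments, according to the choices of $e$ and $a$. Multiplying gives $\lessapprox v^2/U$ threats. Summing over $q$ and $v$, the additional load is
$$\lessapprox(S/U)R^{2-\alpha}=\delta^{-1/2}R^{2-\alpha-\kappa}=1.$$

*Thinning.* All loads are now at most some $\Lambda\ge1$ with $\Lambda\lessapprox1$. Keep each segment independently with probability $1/(4K\Lambda)$, and then delete those with either load above $1/K$. By Markov's inequality, a kept segment survives with probability at least $1/2$.

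Some outcome is thus $K$-quiet and has density $\gtrapprox\delta^{-3/2}R^{-\kappa}$. Since $Z\le\theta^{-1/D}$ and $\delta\ge\theta$, taking $D$ large proves the claim. ∎

### B. Scaling of the Spectral Gap

We overlay random copies of a pattern, using the spectral sampling principle of [14].

**Proposition 12.** Let $K$ be a sufficiently large constant and $\theta$ sufficiently small. Suppose a $K$-quiet pattern has $gL'^2$ segments in a square of side $L'\ge1/s$. Put $M=\lceil1/(s\theta)\rceil$. If $ns^2\theta^2=\omega(\log n)$, then a.a.s. there are a topology of common range $s$ and weights $\mathbf W$ with
$$1-\mu_2\ge cs^2,\qquad T^*\le C\,\frac{ns^2\log M}{g}.$$

*Proof.* Divide the network into $M^2$ square tiles. A.a.s. each contains between $m/2$ and $2m$ nodes, where $m=n/M^2$.

*One copy.* Center the pattern at the origin. Rotate it uniformly, scale it by a uniform factor in $[s/16,s/2]$, and translate it uniformly in $[-2L's,2L's]^2$. Each segment with both endpoints in the network joins two tiles. We connect every node of one tile to every node of the other. For small $\theta$, these edges have lengths in $[s/20,s]$.

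In pattern units, a tile has diameter at most $23\theta$. Two endpoints of the same kind in one tile would threaten each other with load near $1$. So the graph on tiles has degree at most two and splits into three matchings. The same separation shows that $g\theta^2\le C$.

Activate one matching in one direction. In each slot, let one node of each sending tile address all nodes of its partner tile. Its lobes lie within angle $C\theta$ of the segment's line. For $K$ large, it can therefore interfere with another receiving tile only if it threatens that segment.

Quietness, with $K\ge5^\alpha$, forces $|x_i-x_j|\ge4$ for every threat. The interfering sender is then at distance at least $(1+|x_i-x_j|)/2$. The interference is at most $2^\alpha/K$ and the signal is at least $2^{-\alpha}$, so $K\ge4^\alpha\beta$ suffices. One copy is thus served in both directions in $12m$ slots.

*A comparison graph.* Join two tiles if their centers are between $s/6$ and $s/3$ apart. Let $\mathcal L_0$ be $\theta^2$ times the Laplacian of this graph. Any tile multigraph $H$ with degree at most $d$ and edge lengths at most $s$ satisfies
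$$\mathcal L_H\preceq Cd\,\mathcal L_0.\tag{7}$$

To see this, join the ends of each edge by a chain of boundedly many steps, at least two, with lengths in $[s/5,3s/10]$ and inside the network. Replace each intermediate point by a uniformly chosen tile within $s/100$ of it. A given comparison edge is used as an end step $O(d\theta^2)$ times in expectation. It is used as a middle step $O(d\theta^{-2}\theta^4)$ times. Cauchy–Schwarz along the chains gives (7).

The graph joining all tiles within distance $s$ has degree $O(\theta^{-2})$ and Laplacian gap at least $cs^2\theta^{-2}$. This is the usual disk-graph estimate, obtained by cutting the segment between two uniform points into $\lceil2/s\rceil$ steps. By (7), $\mathcal L_0$ has gap at least $cs^2$.

*Many copies.* A random copy joins any two adjacent tiles of the comparison graph at least $cg\theta^4$ times in expectation. Its expected degree at any tile is at most $Cg\theta^2$. Its Laplacian thus satisfies
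$$\mathbb E\mathcal L\succeq cg\theta^2\mathcal L_0,\qquad\mathcal L\preceq C\mathcal L_0.$$
Take $\lceil C\log M/(g\theta^2)\rceil$ independent copies. Apply Fact 4 to $\mathcal L_0^{-1/2}\mathcal L\mathcal L_0^{-1/2}$ on the vectors orthogonal to constants, and apply the scalar Chernoff bound to the degrees. With positive probability, their union $H$ satisfies
$$\mathcal L_H\succeq c(\log M)\mathcal L_0,\qquad d_{\max}(H)\le C\log M.$$
Fix such an outcome. Testing on the indicator of a tile shows that every degree is at least $c\log M$. The schedule has at most $Cm\log M/(g\theta^2)\le Cns^2\log M/g$ slots.

*Weights.* Give each node edge its multiplicity in $H$ divided by $4md_{\max}(H)$. The remaining weight, at least $1/2$, goes on the diagonal.

For a vector $\mathbf z$, let $\bar z_A$ be its mean on tile $A$, and put $V_A=\sum_{i\in A}(z_i-\bar z_A)^2$. Then
$$\sum_{i\in A,\,j\in A'}(z_i-z_j)^2=|A||A'|(\bar z_A-\bar z_{A'})^2+|A'|V_A+|A|V_{A'}.$$
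Sum over the edges of $H$. With $\bar z$ the average of the tile means, we obtain
$$\mathbf z^{\mathsf T}(\mathbf I-\mathbf W)\mathbf z\ge cms^2\sum_A(\bar z_A-\bar z)^2+c\sum_AV_A\ge c's^2\sum_i(z_i-\bar z)^2.$$
This gives the required gap. ∎

### C. Rate of Convergence

*1) Slot mixing time.*

**Theorem 13.** Fix $\eta>0$ and any $\sigma\in[0,1]$. There is $\theta_0>0$ such that, if $\theta\le\theta_0$, $s\le1$ and $ns^2\theta^2=\omega(\log n)$, then a.a.s. some topology of common range $s$ and some $\mathbf W$ as in Section III satisfy
$$T_{\rm slots}\le C\,n\log n\cdot\theta^{3/2-\eta}\,\Phi_{\kappa_1}(s,\theta)\log(2/s).$$

*Proof.* Apply Proposition 11 with $L=1/s$ and $\eta/2$, followed by Proposition 12 and (1). Finally use $\log M\le C\theta^{-\eta/2}\log(2/s)$. ∎

*2) Impact of the communication range.*

**Corollary 14.** Fix $b\ge0$. Let $\theta\to0$ and $s=\theta^b$, with $ns^2\theta^2=\omega(\log n)$. Write the optimal slot mixing time at common range $s$ as $\theta^{3/2-p}n\log n$. With $\kappa$ as in Proposition 9, a.a.s.,
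$$\kappa\min\{b,\psi(\kappa)\}-o(1)\ \le\ p\ \le\ \kappa_1\min\{b,\psi(\kappa_1)\}+o(1).$$

*Proof.* Combine Theorems 10 and 13, with $\eta$ arbitrarily small. ∎

Thus $p\to0$ at $s=1$, whereas $p$ stays bounded away from zero for every $b>0$, with or without a back lobe. For $\alpha=4$ and $\sigma>0$, the limiting bounds are $b/4\le p\le b/3$ when $b\le3/14$, and $1/18\le p\le1/14$ when $b\ge2/9$.

*3) The importance of irregular offsets.* The overlay of [1] gives every tile the same partner offset, and this can spoil the spectral gap. Suppose its torus has $M=\Theta(1/r)$ tiles per side, where $r$ is the short range, and the offset is $k$ tiles.

Dirichlet's approximation theorem gives $1\le j\le\sqrt M$ such that $jk/M$ is within $O(M^{-1/2})$ of an integer. The function $\cos(2\pi ji/M)$ of the column index $i$ has variance of order one and changes by $O(M^{-1/2})$ across every edge. The gap is therefore $O(r)$.

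The value $\Theta(r^{2\gamma})$ stated in [1] for links of length $\Theta(r^\gamma)$ consequently cannot hold for $\gamma<1/2$. We have not used that value. The random copies in Proposition 12 avoid this obstruction.

## VI. Conclusions

For fixed symmetric consensus iterations in the plane, range independence does not extend from isotropic antennas to narrow beams. Links that span a sufficiently dense network attain the optimal improvement $\theta^{-3/2+o(1)}$. Short links cannot attain it, because their beams continue through the network and must reach distant receivers.

With a back lobe, our bounds on the range exponent differ by $1/(4(\alpha-1))$, so they meet as $\alpha\to\infty$. The exact exponent for finite $\alpha$ remains open. So does the bound $1/4$ without a back lobe, which would follow from a one-sided version of Proposition 8.
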